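# Decision Lists and the Threshold Degree of Read-Once Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relationship between decision lists and polynomial threshold functions within the class of read-once functions over $\wedge,\vee,\neg$. Eiter, Ibaraki and Makino proved that a read-once function which is threshold, or merely 2-monotonic, is a 1-decision list. We show that every read-once function of threshold degree at most $k$ is a $24k^3$-decision list, regardless of its size and depth. This gives a lower bound on the threshold degree which is tight up to a polynomial for every read-once function. The exponent 3 cannot be lowered below 2; we attain 2 for read-once formulas of depth three, and leave the general case open. Moreover, we settle the combinatorial side of the question exactly. A read-once function which has neither a disjunction of $s+1$ disjoint terms of size $m+1$ nor its dual as a subfunction is an $s^2m$-decision list, and this is optimal for all $s,m\ge 1$.

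**Keywords**: Decision lists, read-once functions, threshold degree, lower bounds, excluded subfunctions

## 1 Introduction

A decision list [13] evaluates a Boolean function by testing a sequence of terms and returning the value attached to the first term that is true. The class $\mathcal{C}_{k\text{-}DL}$ consists of the functions for which terms of at most $k$ literals suffice; we call the least such $k$ the *width* of the function. By giving the terms rapidly decreasing weights, one obtains a polynomial of degree at most $k$ whose sign is the function. Thus $\mathcal{C}_{k\text{-}DL}$ is contained in the class $\mathcal{C}_{TH}(k)$ of functions of *threshold degree* at most $k$ [1]. No converse holds in general, since the majority of $2m-1$ variables has threshold degree 1 and width $m$.

Eiter, Ibaraki and Makino [6] found a converse for $k=1$ in the class $\mathcal{C}_{R\text{-}1}$ of read-once functions. With $\mathcal{C}_{2M}$ denoting the 2-monotonic functions, they proved

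$$\mathcal{C}_{1\text{-}DL}=\mathcal{C}_{TH}(1)\cap\mathcal{C}_{R\text{-}1}=\mathcal{C}_{2M}\cap\mathcal{C}_{R\text{-}1}. \tag{1.1}$$

They showed that (1.1) does not carry over to $k$-decision lists and read-$k$ functions. They asked under which conditions it can be generalized, and how $\mathcal{C}_{k\text{-}DL}$ is situated inside $\mathcal{C}_{TH}(k)$.

In this paper, we keep the read-once condition and relax the other one. Our results are the following.

- For every $k\ge1$, we have $\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}\subseteq\mathcal{C}_{24k^3\text{-}DL}$ (Theorem 3.1). Hence width and threshold degree are polynomially related on read-once functions.

- For no $k\ge2$ can $24k^3$ be replaced by $k$, and known polynomial approximations rule out $o(k^2/\log k)$. For read-once formulas of depth three, $4k^2$ suffices (Propositions 3.7 and 3.8).

- A 2-monotonic function has neither $x_1x_2\vee x_3x_4$ nor its dual as a subfunction. If we exclude instead the disjunction of $s+1$ disjoint terms of size $m+1$ and its dual, then the largest width of a read-once function is exactly $s^2m$ (Theorem 4.1).

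- A function is a 1-decision list if and only if each of its subfunctions can be made constant by fixing at most one variable (cf. [6, Lemma 4.1]). If $c$ variables may be fixed, then the largest width of a read-once function is exactly $c^2$ (Theorem 4.2).

Lozin et al. [10] extended (1.1) to Chow functions and determined the minimal read-once functions outside $\mathcal{C}_{1\text{-}DL}$; these results concern width 1. Lower bounds on the threshold degree of read-once formulas go back to Minsky and Papert [11], and Sherstov [15] obtained strong bounds for particular formulas of every fixed depth. The closest general bound is due to Kothari, Kovacs-Deak, Wang and Yang [9], and is stated in terms of minimum block sensitivity. For a read-once function of threshold degree $k$, it bounds the parameter $c$ above by $2k^2$. Together with our Theorem 4.2, this gives width $4k^4$. Since Theorem 4.2 is exact, the cubic bound needs a different argument. We are not aware of an earlier bound on the width of read-once functions in terms of their threshold degree for $k\ge2$.

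Section 2 collects definitions and basic facts. Section 3 treats the threshold degree, and Section 4 the two conditions on subfunctions. Open problems are discussed in Section 5.

## 2 Preliminaries

For a Boolean function $f$, let $T(f)$ be its set of true vectors. A *subfunction* of $f$ results from fixing some variables, and a *renaming* from negating some variables. A *decision list* is a sequence $(t_1,b_1),\dots,(t_d,b_d)$ of terms $t_i$ and bits $b_i$, where $t_d$ is the empty term. Its value at $y$ is $b_i$ for the least $i$ with $y\in T(t_i)$. We write $\mathrm{wd}(f)$ for the width of $f$.

A real polynomial *sign-represents* $f$ if it is positive on $T(f)$ and negative on all other Boolean vectors. The least degree of such a polynomial is the threshold degree $\deg_\pm(f)$. Both $\mathrm{wd}$ and $\deg_\pm$ are invariant under renaming and complementation, and neither increases when we pass to a subfunction.

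The next two lemmas are standard; the first underlies the algorithm in [13].

**Lemma 2.1** *We have $\mathrm{wd}(f)\le k$ if and only if, for every nonempty set $Y$ of vectors, there is a term $t$ with at most $k$ literals such that $Y\cap T(t)$ is nonempty and $f$ is constant on it.*

**Proof**. Given a list, take its first term that is true somewhere on $Y$. Conversely, start with the set $Y$ of all vectors. Append $t$ with the constant value to the list, remove $T(t)$ from $Y$, and repeat until $Y$ is empty. $\square$

**Lemma 2.2** (i) $\mathrm{wd}(gh_1\vee\overline{g}h_0)\le\mathrm{wd}(g)+\max\{\mathrm{wd}(h_0),\mathrm{wd}(h_1)\}$. *In particular, $\mathrm{wd}$ is subadditive under $\wedge$ and $\vee$.*

(ii) *If $g$ has a $k$-DNF, then $\mathrm{wd}(g\vee h)\le\max\{k,\mathrm{wd}(h)\}$.*

**Proof**. For (i), replace each pair $(t,b)$ of a list for $g$ by a list for $h_b$, conjoin $t$ to its terms, and drop contradictory terms. For (ii), put the terms of $g$, with value 1, in front of a list for $h$. $\square$

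**Read-once formulas.** A function is *read-once* if it has a formula over $\wedge,\vee,\neg$ in which no variable is repeated. After renaming and deleting inessential variables, a nonconstant read-once function $f$ is given by a binary tree whose leaves are distinct variables and whose inner nodes, the *gates*, are labeled $\wedge$ or $\vee$. Let $f_u$ be the function computed at node $u$. The *controlling value* of a gate $v$ is $b(v)=1$ for $\vee$ and $b(v)=0$ for $\wedge$.

For a vector $z$, define $\kappa(u,z)$ as follows.

1. If $u$ is a leaf, then $\kappa(u,z)=1$.
2. If $u$ is a gate and $f_u(z)\ne b(u)$, then $\kappa(u,z)$ is the sum of $\kappa(u',z)$ over both children $u'$.
3. If $u$ is a gate and $f_u(z)=b(u)$, then $\kappa(u,z)$ is the minimum of $\kappa(u',z)$ over the children $u'$ with $f_{u'}(z)=b(u)$.

This is the familiar certificate size, which for read-once formulas equals the block sensitivity.

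**Lemma 2.3** (i) *There are $\kappa(u,z)$ variables whose values in $z$ force the value $f_u(z)$.*

(ii) *There are $\kappa(u,z)$ disjoint sets of variables below $u$, called blocks, such that flipping any nonempty union of blocks in $z$ changes $f_u$.*

**Proof**. We use induction, and maintain that all variables in the blocks have value $f_u(z)$. Case 1 is clear. In case 2, take the variables and the blocks of both children. In case 3, take for (i) the variables of a child attaining the minimum. For (ii), let the $i$-th block be the union of the $i$-th blocks of the children with value $b(u)$. Flipping one block changes $f_u$, and since $f_u$ is positive, flipping further blocks does not change it back. $\square$

Let $\gamma(f)$ be the least $c$ such that every subfunction of $f$ can be made constant by fixing at most $c$ variables. Clearly $\gamma(f)\le\mathrm{wd}(f)$. By [9, Lemma 2], every nonconstant $f$ has a vector at which there are at most $2\deg_\pm(f)^2$ disjoint sets of variables that each change $f$ when flipped. Applying this to subfunctions and using Lemma 2.3, we obtain

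$$\gamma(f)\le 2\deg_\pm(f)^2\qquad\text{for } f\in\mathcal{C}_{R\text{-}1}. \tag{2.1}$$

Finally, the *Minsky–Papert functions* and their duals are

$$M_{s,m}=\bigvee_{i=1}^{s}\bigwedge_{j=1}^{m}x_{ij},\qquad M^d_{s,m}=\bigwedge_{i=1}^{s}\bigvee_{j=1}^{m}x_{ij}.$$

Both $M_{m,m}$ and $M^d_{m,m}$ have width $m$, since fixing fewer than $m$ variables leaves them nonconstant.

## 3 Read-Once Functions of Bounded Threshold Degree

### 3.1 Main result

**Theorem 3.1** *Let $k\ge1$. Every $f\in\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}$ has width at most $12k^2(2k-1)$. Consequently, every read-once function $f$ satisfies*

$$\big(\mathrm{wd}(f)/24\big)^{1/3}\le\deg_\pm(f)\le\mathrm{wd}(f).$$

Informally, the proof runs as follows. Let $p$ sign-represent $f$. Starting from a default vector, we may rewrite the variables below certain gates, at the price of dividing $|p|$ by 5 for each gate. We choose the most profitable rewriting. Since $p$ has small degree, it involves fewer than $2k$ gates. We then show that $O(k^2)$ literals for each of these gates make up the term required by Lemma 2.1, since otherwise a more profitable rewriting would exist.

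The idea that $|p|$ must grow when an earlier rule of a decision list is triggered is due to Beigel [2]. A vector maximizing $|p|$, without penalties, is used in [9].

### 3.2 Two lemmas on polynomials

Both lemmas are forms of known arguments, and we prove them with the constants we need. The first combines the use of Markov's inequality in [12] with duality and a product construction, in the manner of [4, 15]. Markov's inequality says that if a univariate polynomial $h$ of degree at most $k$ maps $[0,1]$ into an interval of length $D$, then $|h'|\le k^2D$ on $[0,1]$.

Throughout Sections 3.2 and 3.3, let $k\ge1$ and $r=6k^2$.

**Lemma 3.2** *Let $q(\xi_1,\dots,\xi_n)$, where $n\ge 1$ and $\xi_i\in\{0,1\}^r$, be a polynomial of degree at most $k$. Suppose that $q$ is negative if all $\xi_i$ are nonzero, and positive otherwise. Then $|q(\xi)|>5^nq(0)$ holds at some point $\xi$ where all $\xi_i$ are nonzero.*

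**Proof**. Let $U=\{0,1\}^r\setminus\{0\}$. We claim that there are probability distributions $\mu,\nu$ on $U$ such that

$$5g(0)+\mathbf{E}_\nu\, g=6\,\mathbf{E}_\mu\, g \tag{3.1}$$

for all polynomials $g$ of degree at most $k$ on $\{0,1\}^r$.

As $\nu$ and $\mu$ vary, the two sides of (3.1) form compact convex sets of linear functionals of $g$. If these sets are disjoint, then by separation some $g$ satisfies
$$5g(0)+\min_U g>6\max_U g.$$
Adding a constant to $g$ preserves this inequality, so assume $\max_U g=0$. Put $a=g(0)$ and $a'=-\min_U g$; then $0\le a'<5a$.

Let $h(\theta)$ be the expectation of $g$ when each variable is 1 independently with probability $\theta$. Then $h$ is a polynomial of degree at most $k$ which maps $[0,1]$ into $[-a',a]$. With $e_j$ denoting the unit vectors, we have
$$h'(0)=\sum_{j=1}^r\big(g(e_j)-g(0)\big)\le-ra.$$
Markov's inequality gives $ra\le k^2(a+a')<6k^2a$, a contradiction. This proves the claim.

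For $J\subseteq\{1,\dots,n\}$, let $q_J$ be the expectation of $q$ when the $\xi_i$ with $i\in J$ are drawn independently from $\nu$ and the others are 0. Applying (3.1) to $\xi_1,\dots,\xi_n$ in turn yields

$$\sum_J5^{\,n-|J|}q_J=6^n\,\mathbf{E}_{\mu^n}\,q<0.$$

All $q_J$ with $|J|<n$ are positive, and $q_\emptyset=q(0)$. Hence $\mathbf{E}_{\nu^n}\,q<-5^nq(0)$, which implies the lemma. $\square$

**Lemma 3.3** *Let $q$ be a polynomial of degree at most $k$ on $\{0,1\}^n$ with $q(0)\ne0$. If $|q(\xi)|\le5^{-|\xi|}|q(0)|$ for all $\xi$, where $|\xi|$ is the number of ones in $\xi$, then $n<2k$.*

**Proof**. Otherwise, fix all but $2k$ variables to 0 and scale $q$ so that $q(0)=1$. By symmetrization [11], the average of $q$ over the vectors with $j$ ones equals $h(j)$, for a polynomial $h$ of degree at most $k$. Thus $h(0)=1$ and $|h(j)|\le5^{-j}$ for $j=1,\dots,2k$.

Interpolate $h(0)$ from the points $k,k+1,\dots,2k$. The Lagrange coefficient of $h(k+j)$ has absolute value

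$$\frac{\prod_{0\le i\le k,\ i\ne j}(k+i)}{j!\,(k-j)!}\le\binom{2k}{k}\binom{k}{j}.$$

Therefore $1\le\binom{2k}{k}5^{-k}(6/5)^k\le(24/25)^k$, a contradiction. $\square$

### 3.3 Construction of the decision list

Let $f\in\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}$. We may assume that $f$ is given by a binary tree as in Section 2 whose root is a gate. For a node $u$ and $a\in\{0,1\}$, let

$$c_a(u)=\max\{\kappa(u,z)\mid f_u(z)=a\}.$$

**The skeleton.** We define the *skeleton* from the top down. It contains the root, and a child $u$ of a skeleton gate $v$ belongs to it if $c_{b(v)}(u)>r$. The other children of $v$ are its *side inputs*. No leaf is in the skeleton, so the side inputs of the skeleton gates partition the variables. Put

$$\ell(v)=\sum_{u\text{ a side input of }v}c_{1-b(v)}(u).$$

Suppose both children of a skeleton gate $v$ are side inputs. Then $c_{b(v)}(v)\le r$ and $c_{1-b(v)}(v)=\ell(v)$. If $v$ is the root, then $f$ or $\overline f$ has an $r$-DNF by Lemma 2.3(i), and Theorem 3.1 holds for $f$. If $v$ is not the root, then one of $c_0(v),c_1(v)$ exceeds $r$. We may therefore assume that

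$$\ell(v)>r\quad\text{for every skeleton gate } v \text{ without a child in the skeleton.} \tag{3.2}$$

Choose a *default vector* $z^0$ such that every side input $u$ of every skeleton gate $v$ satisfies
$$f_u(z^0)=1-b(v)\qquad\text{and}\qquad\kappa(u,z^0)=c_{1-b(v)}(u).$$

**Active gates.** A skeleton gate $v$ *fires* at a vector $y$ if some side input of $v$ has value $b(v)$ at $y$.

Let $w$ be a skeleton gate. List its ancestors with controlling value $1-b(w)$, from $w$ towards the root, as $v_1,v_2,\dots$. The *window* of $w$ is

$$W(w)=\{v_j\mid\ell(v_1)+\dots+\ell(v_j)\le r\}.$$

We call $w$ *active* at $y$ if $w$ fires at $y$ and no gate in $W(w)$ does. Let $\mathit{Act}(y)$ be the set of gates active at $y$.

**Example 3.1** Let $f=x_0(x_1\vee\dots\vee x_n)$ with $n>r$. The skeleton consists of the root $v$ and the topmost $\vee$-gate $w$. We have $\ell(v)=1$, $\ell(w)=n$ and $W(w)=\{v\}$. Thus $v$ is active if $x_0=0$, and $w$ is active if $x_0=1$ and $x_i=1$ for some $i\ge1$. For $k=2$, the polynomial $x_0(x_1+\dots+x_n)-\frac12$ shows that $|p|$ need not grow when $v$ overrides $w$. Windows serve to exclude such steps. $\square$

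**Lemma 3.4** *If $w\in\mathit{Act}(y)$, then there is a term with at most $2r$ literals which is true at $y$ and forces $w$ to be active.*

**Proof**. Apply Lemma 2.3(i). A side input of $w$ with value $b(w)$ is forced to that value by at most $r$ literals. Every side input of a gate $v\in W(w)$ has value $1-b(v)$ at $y$. All these values are forced by at most $\sum_{v\in W(w)}\ell(v)\le r$ literals. $\square$

For a set $X$ of skeleton gates, evaluate the skeleton as follows. Each $v\in X$ receives the value $b(v)$. Each other skeleton gate $v$ is evaluated as usual, with its side inputs set to $1-b(v)$. Let $G_v(X)$ be the resulting value at $v$, and let $G(X)$ be the value at the root.

Write $\mathit{top}(X)$ for the set of gates in $X$ that have no proper ancestor in $X$. Clearly $G(X)=G(\mathit{top}(X))$. If $X$ is the set of all gates firing at $y$, then $f(y)=G(X)$ and $\mathit{top}(X)\subseteq\mathit{Act}(y)\subseteq X$. It follows that

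$$f(y)=G(\mathit{Act}(y))\quad\text{for every } y. \tag{3.3}$$

**States.** A *state* is a pair $(X,z)$ of a set of skeleton gates and a vector such that

1. $X=\mathit{top}(X)$;
2. $f_v(z)=b(v)$ for all $v\in X$; and
3. $z$ agrees with $z^0$ on all variables that are not below a gate of $X$.

In a state, $f_v(z)=G_v(X)$ holds for every skeleton gate $v$ without a proper ancestor in $X$. In particular, $f(z)=G(X)$.

The next lemma provides the blocks needed for Lemma 3.2.

**Lemma 3.5** *Let $(X,z)$ be a state and $X\subseteq\mathit{Act}(y)$. Let $v$ be a skeleton gate which fires at $y$, has no proper ancestor in $X$, and satisfies $f_v(z)\ne b(v)$. Then $\kappa(v,z)>r$.*

**Proof**. Let $a=f_v(z)=1-b(v)$, and note that $v\notin X$. We walk down from $v$ through skeleton gates that have value $a$ at $z$, and stop if we reach $X$. At a gate $w\notin X$ of this walk, the side inputs are assigned as in $z^0$. There are two cases.

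Case 1: $b(w)=a$. The side inputs of $w$ have value $1-a$. Hence a child $w'$ of value $a$ with $\kappa(w',z)=\kappa(w,z)$ lies in the skeleton. We move to $w'$.

Case 2: $b(w)\ne a$. Both children have value $a$, and the side inputs contribute $\ell(w)$ to $\kappa(w,z)$. If $w$ has no child in the skeleton, then (3.2) gives $\kappa(v,z)\ge\kappa(w,z)=\ell(w)>r$, and we are done. Otherwise we move to such a child $w'$, for which $\kappa(w,z)\ge\ell(w)+\kappa(w',z)$.

It remains to consider a walk that ends at some $w\in X$. Then $b(w)=f_w(z)=a$. The gates at which Case 2 occurred are precisely the first ancestors $v_1,\dots,v_j$ in the definition of $W(w)$, and $v_j=v$. Since $w$ is active at $y$ while $v$ fires at $y$, we have $v\notin W(w)$. Thus

$$\kappa(v,z)\ge\ell(v_1)+\dots+\ell(v_j)>r.\qquad\square$$

**Proof (of Theorem 3.1)**. Let $p$ be a polynomial of degree at most $k$ that sign-represents $f$. We verify the condition of Lemma 2.1 for a nonempty set $Y$.

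Call a state $(X,z)$ *admissible* if $X\subseteq\mathit{Act}(y)$ for some $y\in Y$; the vector $z$ need not be in $Y$. The state $(\emptyset,z^0)$ is admissible. Fix an admissible state $(X,z)$ that maximizes the *score*

$$5^{-|X|}\,|p(z)|.$$

*Claim 1: $|X|\le2k-1$.*

For $I\subseteq X$, let $z_I$ result from $z$ by resetting all variables below the gates of $I$ to their values in $z^0$. Then $(X\setminus I,z_I)$ is an admissible state. By maximality, $|p(z_I)|\le5^{-|I|}|p(z)|$.

The subtrees at the gates of $X$ are disjoint. Hence each coordinate of $z_I$ depends on at most one coordinate of the characteristic vector of $I$, and $p(z_I)$ is a polynomial of degree at most $k$ in this vector. The claim follows from Lemma 3.3.

*Claim 2: If $y\in Y$ and $X\subseteq\mathit{Act}(y)$, then $f(y)=G(X)$.*

Suppose not. By (3.3), there is an inclusion-minimal set $B\subseteq\mathit{Act}(y)\setminus X$ such that $G(X\cup B)\ne G(X)$. Clearly $B\neq\emptyset$.

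Every $v\in B$ belongs to $\mathit{top}(X\cup B)$, since otherwise it could be removed from $B$. In particular, the subtrees at the gates of $B$ are disjoint, and therefore
$$G_v\big(X\cup (B\setminus\{v\})\big)=G_v(X)=f_v(z).$$
This value differs from $b(v)$, since otherwise $v$ could again be removed. Thus Lemma 3.5 applies to each $v\in B$, and we can choose $r$ blocks below $v$ as in Lemma 2.3(ii).

For $\xi=(\xi_v)_{v\in B}$ with $\xi_v\in\{0,1\}^r$, let $z(\xi)$ result from $z$ by flipping the blocks selected by $\xi$. Let $B(\xi)=\{v\in B\mid\xi_v\ne0\}$. At $z(\xi)$, each $v\in B(\xi)$ has value $b(v)$, and only variables below these gates have changed. Hence
$$\big(\mathit{top}(X\cup B(\xi)),\,z(\xi)\big)$$
is a state. It is admissible because $X\cup B\subseteq\mathit{Act}(y)$.

We obtain $f(z(\xi))=G(X\cup B(\xi))$. By the minimality of $B$, this differs from $f(z)$ if and only if all $\xi_v$ are nonzero. So $p(z(\xi))$ or its negative, which has degree at most $k$ in $\xi$, satisfies the hypothesis of Lemma 3.2. That lemma gives $\xi$ with
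$$B(\xi)=B\qquad\text{and}\qquad|p(z(\xi))|>5^{|B|}|p(z)|.$$
Since $|\mathit{top}(X\cup B)|\le|X|+|B|$, the corresponding state has a larger score than $(X,z)$. This contradiction proves the claim.

Now take $y_0\in Y$ with $X\subseteq\mathit{Act}(y_0)$. Let $t$ be the conjunction of the terms given by Lemma 3.4 for $y_0$ and the gates of $X$. By Claim 1, $t$ has at most $2r(2k-1)=12k^2(2k-1)$ literals. It is true at $y_0$, and by Claim 2, $f$ is constant on $Y\cap T(t)$. Lemma 2.1 completes the proof. $\square$

The conjunction of two threshold functions can have arbitrarily large threshold degree [14]. For read-once functions, such a jump is impossible at any degree.

**Corollary 3.6** *Let $k\ge1$ and $f_1,\dots,f_j\in\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}$, where the $f_i$ may share variables. Then every Boolean combination of $f_1,\dots,f_j$ has width, and hence threshold degree, at most $24jk^3$.*

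**Proof**. Use Theorem 3.1 and apply Lemma 2.2(i) $j$ times. $\square$

### 3.4 Possible improvements

The exact coincidence in (1.1) is special to $k=1$, and a nearly quadratic loss is unavoidable.

**Proposition 3.7** *For every $k\ge2$, the class $\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}$ is not contained in $\mathcal{C}_{k\text{-}DL}$. It contains functions of width $\Omega(k^2/\log k)$.*

**Proof**. Let $m=k+1$, and let $h$ be the polynomial of degree at most $k$ with $h(j)=(-1)^{k-j}$ for $j=0,\dots,k$. Its $m$-th finite difference vanishes, so $h(m)=2^m-1$. The sum $\sum_{i=1}^m h(x_{i1}+\dots+x_{im})$ is at most $m$ on the false vectors of $M_{m,m}$, and at least $2^m-m>m$ on its true vectors. Thus $M_{m,m}\in\mathcal{C}_{TH}(k)$, while its width is $k+1$.

The second statement follows from the known bound $\deg_\pm(M_{m,m})=O(\sqrt{m\log m})$, which rests on [8, 3]; see [9, Remark 1]. $\square$

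These examples have depth two, where gates may have any number of inputs and negations occur only at variables. Up to depth three, they are optimal except for the logarithmic factor.

**Proposition 3.8** *If $k\ge 1$ and $f\in\mathcal{C}_{TH}(k)$ has a read-once formula of depth at most three, then $\mathrm{wd}(f)\le4k^2$.*

**Proof**. After complementing and renaming, $f=\bigvee_i g_i$, where the $g_i$ are positive read-once CNFs on disjoint variables. Let $K=2k^2$. Write $g_i=g_i'g_i''$, where $g_i'$ consists of the $K$ largest clauses of $g_i$, or of all clauses if there are fewer. Let $j_i$ be the largest size of a clause in $g_i''$, with $j_i=0$ if there is none.

We have $\mathrm{wd}(g_i'')\le j_i$. Once the values of all $g_i''$ are known, $f$ is a disjunction of some $g_i'$, and this has a $K$-DNF. By Lemma 2.2(i), $\mathrm{wd}(f)\le K+\sum_ij_i$.

On the other hand, $f$ has the subfunction $\bigvee_{i:\,j_i>0}M^d_{K+1,j_i}$. Making it constant requires fixing at least $\min\{K+1,\sum_ij_i\}$ variables. By (2.1), $\sum_ij_i\le K$. $\square$

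## 4 Conditions on Subfunctions

### 4.1 Main results

We say that $f$ *contains* $g$ if some subfunction of $f$ equals $g$ up to renaming and the names of the variables.

**Theorem 4.1** *Let $s,m\ge1$. The largest width of a read-once function that contains neither $M_{s+1,m+1}$ nor $M^d_{s+1,m+1}$ is exactly $s^2m$.*

**Theorem 4.2** *Let $c\ge1$. The largest width of a read-once function $f$ with $\gamma(f)\le c$ is exactly $c^2$.*

Both theorems follow from Lemmas 4.3–4.5 below. A 2-monotonic function contains neither $M_{2,2}$ nor $M^d_{2,2}$, so the case $s=m=1$ recovers the inclusion $\mathcal{C}_{2M}\cap\mathcal{C}_{R\text{-}1}\subseteq\mathcal{C}_{1\text{-}DL}$ of [6]. For graphs, the analogous exclusion of a disjoint union of cliques and a complete multipartite graph leads to a partition theorem of Chudnovsky and Seymour [5].

### 4.2 Upper bounds

In this subsection, $g$ and $h$ are nonconstant positive read-once functions on disjoint variables. Fix $m\ge1$. Let $\sigma(g)$ be the largest $s$ such that $g$ contains $M_{s,m+1}$, or 0 if there is none. Define $\tau(g)$ in the same way from $M^d_{s,m+1}$. Then

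$$\begin{aligned}\sigma(g\vee h)&=\sigma(g)+\sigma(h), &\qquad \sigma(g\wedge h)&\le\max\{\sigma(g),\sigma(h),1\},\\ \tau(g\wedge h)&=\tau(g)+\tau(h), & \tau(g\vee h)&\le\max\{\tau(g),\tau(h),1\}.\end{aligned} \tag{4.1}$$

Indeed, let $g',h'$ be nonconstant subfunctions of $g,h$. The prime implicants of $g'\vee h'$ are those of $g'$ together with those of $h'$, which gives the equation for $\sigma$. The prime implicants of $g'\wedge h'$ are all products of one from each. If there are at least two products, then two of them share a variable, so $g'\wedge h'$ is not $M_{s,m+1}$ for any $s\ge2$. This gives the inequality for $\sigma$. The second line is dual.

**Lemma 4.3** *Every positive read-once function $f$ satisfies*
$$\mathrm{wd}(f)\le m\cdot\max\{\sigma(f),1\}\cdot\max\{\tau(f),1\}.$$

**Proof**. We use induction on the formula. Constants and variables are clear, and by duality we may assume $f=g\vee h$. The values of $\sigma$ and $\tau$ at $g$ and $h$ are at most those at $f$.

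Every prime implicant of a positive function is one of its subfunctions. Hence, if $\sigma(g)=0$, then $g$ has an $m$-DNF, and Lemma 2.2(ii) gives the bound. The case $\sigma(h)=0$ is symmetric. Otherwise, Lemma 2.2(i) gives
$$\mathrm{wd}(f)\le m\,(\sigma(g)+\sigma(h))\max\{\tau(f),1\},$$
and we apply (4.1). $\square$

Call a function *$(a,b)$-bounded* if each of its subfunctions can be forced to 1 by fixing at most $a$ variables, or to 0 by fixing at most $b$ variables. Thus $\gamma(f)\le c$ means that $f$ is $(c,c)$-bounded. Let $\beta_a(g)$ be the least $b\ge0$ such that $g$ is $(a,b)$-bounded. Then

$$\beta_a(g\vee h)=\beta_a(g)+\beta_a(h). \tag{4.2}$$

To see this, consider the subfunctions that cannot be forced to 1 with $a$ variables, including the constant 0. The number $\beta_a$ is the maximum, over these subfunctions, of the number of variables needed to force 0. A subfunction $g'\vee h'$ is of this kind if and only if both $g'$ and $h'$ are, and the numbers needed to force 0 add up. The dual of (4.2) holds for conjunctions.

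**Lemma 4.4** *If $a,b\ge1$ and a read-once function $f$ is $(a,b)$-bounded, then $\mathrm{wd}(f)\le ab$.*

**Proof**. As before, we use induction and assume $f=g\vee h$. If $\beta_a(g)=0$, then $g$ has an $a$-DNF, and $\mathrm{wd}(f)\le\max\{a,\mathrm{wd}(h)\}\le ab$. The case $\beta_a(h)=0$ is symmetric. Otherwise, $\mathrm{wd}(f)\le a\beta_a(g)+a\beta_a(h)\le ab$ by (4.2). $\square$

### 4.3 An extremal function

Let $s,m\ge1$ and $N=s^2$. Take copies $D_1,\dots,D_N$ of $M_{Nm,m}$ on disjoint variables. The *level* of an assignment to these variables is the largest $j$ with $D_j=1$, or 0 if there is none. Let $H$ be the parity of the level. It is read-once, since $H=H_N$, where $H_1=D_1$ and

$$H_j=\begin{cases}D_j\vee H_{j-1}&\text{if } j>1\text{ is odd},\\ \overline{D}_j\wedge H_{j-1}&\text{if } j\text{ is even}.\end{cases}$$

Let $F=M^d_{s,s}$, which has $N$ arguments. Substitute disjoint copies of $H$ for these arguments, and call the resulting read-once function $E_{s,m}$. It has $s^6m^2$ variables.

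**Lemma 4.5** (i) *$E_{s,m}$ contains neither $M_{s+1,m+1}$ nor $M^d_{s+1,m+1}$.*

(ii) $\gamma(E_{s,1})\le s$.

(iii) $\mathrm{wd}(E_{s,m})\ge s^2m$.

**Proof**. (i) Rename the variables of $D_j$ for even $j$, so that $\overline D_j$ becomes $M^d_{Nm,m}$. We have $\sigma(M_{Nm,m})=0$ and, by (4.1), $\tau(M_{Nm,m})\le1$. For the dual, the roles of $\sigma$ and $\tau$ are exchanged. By (4.1) and induction, $\sigma(H_j)\le1$ and $\tau(H_j)\le1$. A disjunction of $s$ copies of $H$ thus has $\sigma\le s$ and $\tau\le1$. A conjunction of $s$ such disjunctions has $\sigma\le s$ and $\tau\le s$.

(ii) For $m=1$, the function $H$ is a 1-decision list, and hence $(1,1)$-bounded. By (4.2), a disjunction of $s$ copies is $(1,s)$-bounded. By the dual of (4.2), $E_{s,1}$ is $(s,s)$-bounded.

(iii) We use the following observation. If a read-once function depends on all of its at least two arguments, then any given argument can be fixed so that the function still depends on all the others. It suffices to take the value that does not control the adjacent gate.

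Let $Y$ be the set of vectors for which the copies of $H$ can be ordered as $i_1,\dots,i_N$ such that:

(a) for each $j<N$, after the arguments $i_1,\dots,i_j$ of $F$ are fixed to the values of these copies, $F$ still depends on all remaining arguments; and

(b) for each $j\le N$, copy $i_j$ has level at most $N-j+1$.

By the observation, $Y$ contains a vector in which all levels are 0 or 1. In particular, $Y\ne\emptyset$.

Let $y\in Y$, with an ordering as above, and let $t$ be a term with fewer than $Nm$ literals that is true at $y$. Some copy $i_j$ contains fewer than $m$ variables of $t$. Two kinds of changes keep $t$ true.

- In any copy, a level $\lambda<N$ can be raised to $\lambda+1$. One of the $Nm$ terms of $D_{\lambda+1}$ shares no variable with $t$, and we set its variables to 1.
- Copy $i_j$ can be given level 0, by setting all its variables outside $t$ to 0. It can then be raised to level 1.

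Move $i_j$ to the end of the ordering; this bookkeeping is that of the latest appearance record [7]. Leave the copies $i_1,\dots,i_{j-1}$ unchanged. Go through $i_{j+1},\dots,i_N$ in turn, and give each a value that maintains (a). Such a value exists by the observation. If the copy does not have it already, raise its level by one. This is possible because its level is less than $N$ by (b), and it maintains (b) because the copy has moved one position forward.

Finally, give copy $i_j$ level 0 or level 1. Both resulting vectors lie in $Y\cap T(t)$, and by (a), $E_{s,m}$ takes different values on them. By Lemma 2.1, $\mathrm{wd}(E_{s,m})\ge Nm$. $\square$

Combining the two sections, we obtain a counterpart of (1.1) for bounded degree.

**Corollary 4.6** *For a class $\mathcal{C}\subseteq\mathcal{C}_{R\text{-}1}$, the following are equivalent:*

(i) *$\mathcal{C}\subseteq\mathcal{C}_{k\text{-}DL}$ for some $k$;*

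(ii) *$\mathcal{C}\subseteq\mathcal{C}_{TH}(k)$ for some $k$;*

(iii) *for some $m\ge 2$, no member of $\mathcal{C}$ contains $M_{m,m}$ or $M^d_{m,m}$.*

**Proof**. Conditions (i) and (ii) are equivalent by Theorem 3.1. Condition (i) implies (iii), since $M_{m,m}$ and its dual have width $m$. The converse is Theorem 4.1. $\square$

## 5 Conclusion

We have examined how far the coincidence of 1-decision lists with read-once threshold and read-once 2-monotonic functions extends. It fails as an equality from degree two on, but survives as a polynomial equivalence between width and threshold degree on all read-once functions. For excluded Minsky–Papert functions, and for the condition behind the greedy recognition of 1-decision lists, we have determined the largest possible width exactly.

We have not determined the optimal exponent for the threshold degree. The largest width in $\mathcal{C}_{TH}(k)\cap\mathcal{C}_{R\text{-}1}$ lies between $\Omega(k^2/\log k)$ and $24k^3$, and we conjecture that it is $O(k^2)$. By Proposition 3.8, the first open case is depth four. Our proof spends up to $12k^2$ literals on each gate of the maximizing state, and an improvement would have to let these gates share one such budget. Another question is whether a polynomial relation persists for read-once formulas over larger finite bases, for example with parity gates.
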